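\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}

\title{Noise as Rough as the Data Is Enough:\\ Rectifiability of Log-Concave Laws in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

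\begin{abstract}
Functional rectified flow generates a random function by solving an ordinary differential equation from Gaussian noise. Its theory assumes that this equation is well posed, which can fail in infinite dimensions even for Gaussian data. We find the sharp condition on the noise for the class of log-concave laws. If the data covariance $C$ and the noise covariance $Q$ satisfy $C\preceq\lambda Q$ for some $\lambda$, then the flow exists, is a deterministic function of the noise, is unique among solutions with dominated marginals, and is the mean-square limit of the finite-dimensional flows driven by the same noise. If the condition fails, some log-concave law with covariance at most $C$ has no deterministic flow. In particular, every log-concave law on a separable Hilbert space is generated by rectified flow from the Gaussian with the same covariance. The result extends to any law with a bounded density relative to a log-concave prior. It needs no smoothness, strong convexity or Cameron--Martin condition. The proof uses the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture to control a critical singularity at the initial time. As a consequence, every invariant log-concave random field with bounded covariance operator is a factor of i.i.d.\ noise.
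\end{abstract}

\section{Introduction}

Rectified flow \cite{liu} and flow matching \cite{lipman} turn noise into data by integrating a velocity field obtained by regression. Both have been formulated for data in a Hilbert space \cite{kerrigan,zhang}, with the aim of having one model that serves at every resolution.

Zhang and Scott \cite{zhang} prove that functional rectified flow has the correct marginals, provided its initial value problem is well posed. This replaces the requirement of Kerrigan et al.\ \cite{kerrigan} that the data lie in the Cameron--Martin space of the noise. It leaves open which pairs of noise and data are covered. The sufficient condition given in \cite{zhang} is a time-integrable Lipschitz bound on the velocity. Such a bound makes the data a Lipschitz image of a Gaussian, so it excludes a single Laplace coordinate. Some hypothesis is needed, because in infinite dimensions the output of the flow can be independent of its input (Theorem~\ref{thm:sharp}).

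We answer the question for the class of log-concave laws, and for all laws obtained from them by a bounded reweighting. The condition is that the noise be at least as rough as the data, in the sense of covariances. The class includes Gaussian, uniform and Besov priors, their posteriors under any bounded likelihood, and their conditionings on any event of positive probability. The data may therefore be multimodal or have disconnected support. We also show that the samples produced from one noise input converge as the resolution grows.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results and outlines the argument. Section~\ref{sec:connections} treats other functional models, and Section~\ref{sec:conclusion} lists limitations. All proofs are in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

Apart from \cite{kerrigan,zhang}, the function-space results closest to ours are the following. Pidstrigach et al.\ \cite{pidstrigach} prove uniqueness for the reverse diffusion when the data are bounded in Cameron--Martin norm or have a regular density relative to a Gaussian. Na et al.\ \cite{na} derive the probability flow ODE in Hilbert space. Yu et al.\ \cite{yu} prove well-posedness of stochastic interpolants under regularity conditions on the data, and name the relaxation of those conditions as an open problem. Shikhman \cite{shikhman} studies discretization and statistical consistency. The principle that noise should be at least as rough as the data was put forward by Chen and Vanden-Eijnden \cite{chen}, starting from Gaussian targets. Our theorem establishes it for all log-concave targets.

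Up to a change of variables, rectified flow from Gaussian noise is the heat flow transport of Kim and Milman \cite{km}. Dimension-free Lipschitz bounds for it are known under strong log-concavity, bounded support, or perturbations of such conditions \cite{ms,bp,steph}. Under log-concavity alone, the flow is Lipschitz between positive times, as used by Klartag and Putterman \cite{kp}, but the constant blows up at the initial time. Our notion of solution comes from the theory of DiPerna, Lions and Ambrosio. Its extension to Wiener space \cite{af} is built around velocities with values in the Cameron--Martin space, which ours need not have.

Our main external input is the Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{kls}, of which proofs appeared in 2026 \cite{bkl,bk}. The posterior covariances we study are those of Eldan's stochastic localization \cite{eldan}. Lemma~\ref{lem:third} uses the Bochner formula in the manner of Klartag \cite{klartag}. Cutting off along bad trajectories, as in Lemma~\ref{lem:cutoff}, is an idea from Crippa and De Lellis \cite{cdl}. Nam, Sly and Zhang \cite{nsz} obtained factors of i.i.d.\ from strong solutions of a generative equation, in their case a stochastic one for the Ising model.

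\section{Rectifiability on Hilbert space}\label{sec:main}

Let $\cH$ be a separable Hilbert space and let $Q$ be a strictly positive trace-class operator on it, with orthonormal eigenvectors $e_i$ and eigenvalues $q_i$. Let $P_n$ be the projection onto the span of $e_1,\dots,e_n$. The noise $X_0\sim\cN(0,Q)$ and the data $X_1$ are independent, and
\[
X_t=tX_1+(1-t)X_0,\qquad \mu_t=\Law(X_t),\qquad v(t,x)=\EE[X_1-X_0\mid X_t=x].
\]
We fix a jointly Borel version of $v$.

\subsection{Definitions}

The field $v(t,\cdot)$ is determined only $\mu_t$-almost everywhere. We therefore use a notion of well-posedness that does not depend on the version.

\begin{defi}
An \emph{admissible solution} is a continuous $\cH$-valued process $\{Z_t\}_{t\in[0,1]}$, on any probability space, such that $\Law(Z_t)\le K'\mu_t$ for some constant $K'$ and all $t$, and almost surely
\begin{equation}\label{eq:ode}
Z_t=Z_0+\int_0^t v(\tau,Z_\tau)\,d\tau,\qquad t\in[0,1].
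\end{equation}
\end{defi}

\begin{defi}\label{def:rect}
The pair $(X_0,X_1)$ is \emph{almost surely rectifiable} if there is a Borel map $\Phi:\cH\to C([0,1];\cH)$ such that
\begin{enumerate}
\item $Z=\Phi(X_0)$ solves \eqref{eq:ode}, with $Z_0=X_0$ and $Z_t\sim\mu_t$ for all $t\in[0,1]$;
\item every admissible solution $Z$ satisfies $Z=\Phi(Z_0)$ almost surely.
\end{enumerate}
\end{defi}

A probability measure on $\cH$ is \emph{log-concave} if all its finite-dimensional projections are. Such a measure has moments of every order \cite{borell}.

\begin{assumption}\label{ass}
There are a log-concave probability measure $\nu$ on $\cH$, with covariance operator $C$, and positive constants $K,\lambda$ such that $\Law(X_1)\le K\nu$ and $C\preceq\lambda Q$.
\end{assumption}

We call $\nu$ the prior. Its mean is unrestricted, and $K=1$ is the case of log-concave data.

\subsection{The main theorem}

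Let $Z^n$ be the finite-dimensional rectified flow of $(P_nX_0,P_nX_1)$, started at $P_nX_0$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the pair $(X_0,X_1)$ is almost surely rectifiable. Moreover, $Z=\Phi(X_0)$ satisfies
\[
\EE\Big[\sup_{t\in[0,1]}\|Z^n_t-Z_t\|^2+\int_0^1\|\dot Z^n_t-\dot Z_t\|^2dt\Big]\longrightarrow0\qquad(n\to\infty).
\]
\end{thm}

We may always take $Q=C$, after centering and replacing $\cH$ by the closure of the range of $C$. Thus every log-concave law on $\cH$ is generated deterministically from the Gaussian with the same covariance.

To see the difficulty, whiten the noise and use the signal-to-noise ratio $s$ as time. For log-concave data, the derivative of the velocity is $M_s/s$, where $0\preceq M_s\preceq I$ is a posterior covariance. For independent exponential coordinates, $\|M_s\|_\op=1$ almost surely at every $s>0$, because some coordinate always lies far out in its tail. The singularity $1/s$ is therefore really present, and it is exactly the one that allows the solutions $u(s)=\theta s$ of $\dot u=u/s$ to separate. The directions that expand at this rate are random and move to higher modes as $s\downarrow0$. We must exclude a perturbation that is passed from one such direction to the next.

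The argument has three main steps. First, the Jacobian of the flow, divided by the critical growth rate, is a Lipschitz function of the endpoint, uniformly in the dimension and in the length of the time interval (Lemma~\ref{lem:jac}). Second, a slowly varying vector field cannot point along the expanding directions (Lemma~\ref{lem:hardy}). Together these facts make critical expansion small on average. Third, we condition on a noisy observation of the endpoint and compare with the flow of the conditioned law, which is again log-concave. This makes critical expansion small near every endpoint, and so rules it out (Proposition~\ref{prop:key}).

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}
Let $C$ be a positive trace-class operator. The following are equivalent.
\begin{enumerate}
\item $C\preceq\lambda Q$ for some $\lambda<\infty$.
\item $(X_0,X_1)$ is almost surely rectifiable for every log-concave $X_1$ with covariance at most $C$.
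\end{enumerate}
If they fail, there is a nonconstant Gaussian $X_1$ with covariance at most $C$ such that, for every solution of \eqref{eq:ode} with marginals $\mu_t$, the output $Z_1$ is independent of $Z_0$.
\end{thm}

The covariance condition alone is not sufficient, even for a mixture of two Gaussians.

\begin{prop}\label{prop:mix}
Let $\dim\cH=\infty$ and $X_1\sim\frac12\cN(0,Q)+\frac12\cN(0,4Q)$. No solution of \eqref{eq:ode} with marginals $\mu_t$ is a function of its initial value.
\end{prop}

\subsection{Symmetries of the flow}

By uniqueness, the flow respects the symmetries of the data. This gives a statement about random fields that does not mention generative models.

\begin{cor}\label{cor:fiid}
Let a countable group $\Gamma$ act on a countable set $S$. Let $(\eta_i)_{i\in S}$ be a $\Gamma$-invariant log-concave random field such that $\Var(\sum_if_i\eta_i)\le\lambda\sum_if_i^2$ for all finitely supported $f$. Then its law is the image of i.i.d.\ standard Gaussians indexed by $S$ under a measurable, almost surely $\Gamma$-equivariant map.
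\end{cor}

For example, every stationary log-concave field on $\mathbb Z^d$ with bounded spectral density is a factor of i.i.d.

\section{Connections to other functional models}\label{sec:connections}

The proof of Theorem~\ref{thm:main} is written for any path
\begin{equation}\label{eq:path}
X_t=\alpha_tX_1+\beta_tX_0
\end{equation}
with $\alpha,\beta\in C^1([0,1])$, $\alpha_0=0$, $\beta_0=1$, $\beta>0$ on $[0,1)$ and $(\alpha/\beta)'>0$ on $(0,1)$. The velocity is then $v(t,x)=\EE[\dot X_t\mid X_t=x]$.

\subsection{Comparison with functional flow matching}

The ``OT'' path of \cite{kerrigan} has the form \eqref{eq:path}. For centered log-concave data, the Cameron--Martin condition $X_1\in Q^{1/2}(\cH)$ says that $Q^{-1/2}CQ^{-1/2}$ is trace class, by Borell's moment bounds \cite{borell}. We need only that this operator be bounded. The trace condition forces $C^{1/2}$ to be trace class. For Brownian motion in $L^2[0,1]$ it therefore fails for every choice of $Q$. Theorem~\ref{thm:main} covers Brownian motion conditioned on an arbitrary event of positive probability, with Brownian noise.

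\subsection{Comparison with the functional probability flow ODE}

The probability flow ODE of \cite{na} is a time reversal of the flow of a path $\alpha_tX_1+\beta_tX_0$, as shown in \cite{zhang}. All these flows are rescalings of the single equation \eqref{eq:U} below. A finite diffusion horizon corresponds to starting that equation at a positive signal-to-noise ratio, from a law that still depends on the data. Theorem~\ref{thm:main} shows that it can be started from pure noise.

\section{Conclusion and limitations}\label{sec:conclusion}

For the class of log-concave priors and their bounded reweightings, a comparison of two covariance operators decides whether functional rectified flow is a deterministic sampler that is consistent across resolutions.

Our well-posedness is almost sure. We do not claim the everywhere-defined continuous solution map assumed in \cite{zhang}. The results concern the exact velocity and the first round of rectification, and they give no rate in $n$. Theorem~\ref{thm:sharp} is sharp for the class, while individual laws with unbounded $Q^{-1/2}CQ^{-1/2}$ can still be rectifiable. We leave open their characterization, and the case of unbounded densities.

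\begin{thebibliography}{99}\small
\bibitem{af} L. Ambrosio and A. Figalli. On flows associated to Sobolev vector fields in Wiener spaces: an approach \`a la DiPerna--Lions. \emph{J. Funct. Anal.} 256, 2009.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bk} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem{bkl} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{bp} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
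\bibitem{chen} Y. Chen and E. Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. Preprint, 2025.
\bibitem{cdl} G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.} 616, 2008.
\bibitem{douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17, 1966.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{kerrigan} G. Kerrigan, G. Migliorini and P. Smyth. Functional flow matching. \emph{AISTATS}, 2024.
\bibitem{km} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
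\bibitem{klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem{kp} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 2023.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{liu} X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{ms} D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. \emph{Geometric Aspects of Functional Analysis}, Springer, 2023.
\bibitem{na} K. Na, J. Lee, S.-Y. Yun and S. Lim. Probability-flow ODE in infinite-dimensional function spaces. arXiv:2503.10219, 2025.
\bibitem{nsz} D. Nam, A. Sly and L. Zhang. Ising model on trees and factors of IID. \emph{Comm. Math. Phys.} 389, 2022.
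\bibitem{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{pidstrigach} J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang. Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{shikhman} L. J. Shikhman. Discretization and statistical consistency of functional flow matching. arXiv:2608.04531, 2026.
\bibitem{steph} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{yu} J. B. Yu, R. OuYang, J. Horwood and J. M. Hern\'andez-Lobato. Stochastic interpolants in Hilbert spaces. arXiv:2602.01988, 2026.
\bibitem{zhang} J. Zhang and C. Scott. Flow straight and fast in Hilbert space: functional rectified flow. \emph{ICLR}, 2026. arXiv:2509.10384.
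\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Cited results and notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $\pi(f)$ for $\int f\,d\pi$. We use the following two results.

\begin{thm}[KLS inequality \cite{bkl,bk}]\label{thm:kls}
There is a universal constant $\kappa\ge1$ such that $\Var_\pi f\le\kappa\,\pi(\ip{\Sigma\nabla f,\nabla f})$ for every log-concave probability measure $\pi$ on $\RR^n$ with covariance $\Sigma$ and every locally Lipschitz $f\in L^2(\pi)$.
\end{thm}

\begin{thm}[\cite{peyre}]
For probability measures $\pi,\pi'$ on $\RR^n$, we have $W_2(\pi,\pi')\le2\sup\{\pi'(f)-\pi(f):\pi(|\nabla f|^2)\le1\}$.
\end{thm}

Suppose that $\pi$ is log-concave with covariance at most $2I$ and that $\pi'\le b\pi$. The two theorems give $W_2^2(\pi,\pi')\le8\kappa b$. Let $V\sim\pi$, $V'\sim\pi'$, and let $G$ be an independent standard Gaussian. Joint convexity of relative entropy, applied to an optimal coupling, gives
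\begin{equation}\label{eq:KL}
\KL\big(\Law(\alpha V'+\beta G)\,\big\|\,\Law(\alpha V+\beta G)\big)\le4\kappa b\,\alpha^2/\beta^2 .
\end{equation}

We also use standard facts from \cite{bgl}. A probability measure is \emph{$1$-uniformly log-concave} if it is $e^{-|x|^2/2}$ times a log-concave measure. Its covariance is then at most $I$, and its centered marginal in any unit direction has tails at most $2e^{-x^2/2}$. If $\pi=e^{-\Psi}$ with $\Psi$ smooth and $\nabla^2\Psi$ bounded, and $\cL=-\Delta+\nabla\Psi\cdot\nabla$, then on the domain of $\cL$ we have the Bochner formula
\begin{equation}\label{eq:bochner}
\pi((\cL f)^2)=\pi(|\nabla^2f|^2)+\pi(\ip{\nabla^2\Psi\,\nabla f,\nabla f}).
\end{equation}

\paragraph{Change of variables.}
Give $x\in\cH$ the coordinates $x_i=\ip{x,e_i}/\sqrt{q_i}$. Then $G=X_0$ has independent standard Gaussian coordinates. Let $\bar x$ be the mean of $\nu$ and put $X=(X_1-\bar x)/\sqrt\lambda$ and $Y_s=sX+G$.

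We use two laws for $(X,G)$. Under $\PP$, the variable $X_1$ has the prior law, so $X$ is log-concave and its coordinates have covariance at most $I$. Under $\hat\PP\le K\PP$, the variable $X_1$ has the data law. A hat always refers to the data.

With $s(t)=\sqrt\lambda\,\alpha_t/\beta_t$ we have $X_t=\alpha_t\bar x+\beta_tY_{s(t)}$ and $\dot X_t=\dot\alpha_t\bar x+\dot\beta_tY_{s(t)}+\beta_t\dot s(t)X$. Hence $Z_t=\alpha_t\bar x+\beta_tU_{s(t)}$ solves \eqref{eq:ode} on $[0,1)$ exactly when
\begin{equation}\label{eq:U}
\frac{d}{ds}U_s=\hat m_s(U_s),\qquad \hat m_s(u)=\hat\EE[X\mid Y_s=u].
\end{equation}

\paragraph{Finite dimensions.}
Until Section~\ref{app:main}, we replace $X$ and $G$ by their first $n$ coordinates. We add a superscript $n$ when the dimension matters. The letter $c$ denotes constants that depend only on $K$, and in particular not on $n$.

Let $p_s$ be the density of $Y_s$ under $\PP$, let $\|\cdot\|_s$ be the norm of $L^2(p_s)$, and let $m_s(u)=\EE[X\mid Y_s=u]$. The conditional law of $sX$ given $Y_s=u$ is
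\[
\pi_{s,u}(dz)\propto e^{\ip{u,z}-|z|^2/2}\,\Law(sX)(dz),
\]
which is $1$-uniformly log-concave. Let $M_s(u)$ be its covariance and put $N_s=I-M_s$. Differentiation gives
\[
\nabla\log p_s=sm_s-u,\qquad s\nabla m_s=M_s,\qquad -\nabla^2\log p_s=N_s,\qquad 0\preceq M_s\preceq I,
\]
and $\nabla M_s(u)$ is the third central moment tensor of $\pi_{s,u}$.

The fields $m_s(u)$ and $\hat m_s(u)$ are smooth on $[0,\infty)\times\RR^n$. They grow at most linearly in $u$, locally uniformly in $s>0$, as does the score of any Gaussian convolution. Let $T_{\sigma,s}$ and $\hat T_{\sigma,s}$ be their flow maps from time $\sigma$ to time $s$. These are diffeomorphisms for $\sigma,s>0$, and they are jointly continuous in $(\sigma,u)$ down to $\sigma=0$. By the continuity equation \cite[Proposition 8.1.8]{ags}, they send $p_\sigma$ to $p_s$ and $\hat p_\sigma$ to $\hat p_s$ respectively.

\subsection{Technical lemmas}

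The first lemma shows that third moments are small in directions whose variance is close to either $0$ or $1$.

\begin{lem}\label{lem:third}
Let $W$ be centered and $1$-uniformly log-concave with covariance $M$. Put $D(a)=\EE[\ip{a,W}\,WW^\top]$. For every vector $a$ and matrix $B$,
\[
|\ip{D(a),B}|\le2\sqrt\kappa\,\ip{M(I-M)a,a}^{1/2}\,|M^{1/2}BM^{1/2}|.
\]
\end{lem}

\begin{proof}
Replacing $W$ by $\sqrt{1-\epsilon}\,W+\sqrt\epsilon\,G$ and letting $\epsilon\to0$, we may assume that $W$ has a smooth potential with bounded Hessian. We may also assume that $B$ is symmetric. The vector $\tilde W=M^{-1/2}W$ is isotropic, and its potential satisfies $\nabla^2\Psi\succeq M$. Put $\tilde a=M^{1/2}a$ and $\tilde B=M^{1/2}BM^{1/2}$.

Solve $\cL f=\ip{\tilde a,\cdot}$ for the law of $\tilde W$. Integration by parts gives $\EE\nabla f=\EE[\tilde W\cL f]=\tilde a$. By \eqref{eq:bochner} and Jensen's inequality, $|\tilde a|^2\ge\EE|\nabla^2f|^2+\ip{M\tilde a,\tilde a}$. Applying Theorem~\ref{thm:kls} to each partial derivative,
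\[
\EE|\nabla f-\tilde a|^2\le\kappa\,\ip{(I-M)\tilde a,\tilde a}.
\]
Finally,
\[
\ip{D(a),B}=\EE[\cL f\,\ip{\tilde B\tilde W,\tilde W}]=2\,\EE\ip{\nabla f-\tilde a,\tilde B\tilde W},
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

In particular,
\begin{equation}\label{eq:dM}
\|\partial_aM_s(u)\|_\op\le2\sqrt\kappa\,|M_s(u)^{1/2}a|.
\end{equation}

For $0<\sigma\le s$, define the normalized Jacobian, as a function of the endpoint $y$, by
\[
J_{s,\sigma}(y)=\frac\sigma s\,\big[\nabla T_{\sigma,s}(T_{s,\sigma}y)\big]^\top .
\]
Write $\sigma=se^{-r}$, $u_r=T_{s,\sigma}y$, $H_r=\nabla_yu_r$ and $J_r=J_{s,\sigma}(y)$. Then
\begin{equation}\label{eq:var}
\partial_ru_r=-\sigma m_\sigma(u_r),\qquad \partial_rH_r=-M_\sigma(u_r)H_r,\qquad\partial_rJ_r=-N_\sigma(u_r)J_r .
\end{equation}
Both $H_r$ and $J_r$ start at $I$ and are contractions.

\begin{lem}\label{lem:jac}
For every $a\in\RR^n$ and all $0<\sigma\le s$, we have $|\nabla_y(J_{s,\sigma}(y)a)|\le\sqrt\kappa\,|a|$.
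\end{lem}

\begin{proof}
Let $\sigma=se^{-R}$ and $z_r=J_ra$. Evaluate $M$, $N$ and the third moment $D$ along $u_r$. The matrix $\Pi_r=J_RJ_r^{-1}$ is a contraction for $r\le R$. Differentiating \eqref{eq:var} in $y$ and using the symmetry of $D$, we get $\nabla_yz_R=\int_0^R\Pi_rD(z_r)H_r\,dr$. For any matrix $B$, Lemma~\ref{lem:third} gives
\[
\ip{\nabla_yz_R,B}=\int_0^R\ip{D(z_r),\Pi_r^\top BH_r^\top}\,dr\le2\sqrt\kappa\int_0^R|N^{1/2}z_r|\;|M^{1/2}H_rB^\top|\,dr .
\]
By \eqref{eq:var}, the squares of the last two factors are $-\frac12\partial_r|z_r|^2$ and $-\frac12\partial_r|H_rB^\top|^2$. Their integrals are at most $|a|^2/2$ and $|B|^2/2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:hardy}
For every $s>0$ and every vector field $\xi\in H^1(p_s;\RR^n)$,
\[
\|M_s^{1/2}\xi\|_s\le\sqrt\kappa\,s\,\big(2\|\xi\|_s+5\|\nabla\xi\|_s\big).
\]
\end{lem}

\begin{proof}
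Let $k=\lfloor1/(4\kappa s^2)\rfloor$, and in this proof let $\|\cdot\|$ be the norm of $L^2(\PP)$. Suppose that $\Theta(x,g)$ is a polynomial of degree at most $k$ in $g$, and that $\EE\,\Theta(X,g)=0$ for all $g$. Theorem~\ref{thm:kls} gives $\|\Theta\|\le\sqrt\kappa\|\nabla_x\Theta\|$, and the Hermite expansion gives $\|\nabla_g\Theta\|\le\sqrt k\|\Theta\|$. Since $s\sqrt{\kappa k}\le1/2$, it follows that
\begin{equation}\label{eq:poly}
\|\Theta\|\le2\sqrt\kappa\,\|(\nabla_x-s\nabla_g)\Theta\| .
\end{equation}
The operator $\nabla_x-s\nabla_g$ annihilates functions of $sx+g$. Put $\bar f(g)=\EE f(sX+g)$. The map $f\mapsto\bar f$ preserves the leading term of a polynomial, so it is a bijection on polynomials of degree at most $k$.

\emph{Polynomial fields.} Let $P$ be a polynomial vector field of degree at most $k$. Choose a polynomial $f$ of degree at most $k$ so that $\Theta=\ip{x,P(sx+g)}-f(sx+g)$ has mean zero in $x$. Conditional expectation minimizes the mean square error, so \eqref{eq:poly} yields
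\[
\|M_s^{1/2}P\|_s=s\,\|\ip{X-m_s(Y_s),P(Y_s)}\|\le s\|\Theta\|\le2\sqrt\kappa\,s\,\|P\|_s .
\]

\emph{Approximation.} Let $f\in H^1(p_s)$ and put $\delta=\sqrt\kappa\,s\|\nabla f\|_s$. Theorem~\ref{thm:kls} gives $\|f(Y_s)-\bar f(G)\|\le\delta$, and Jensen's inequality gives $\|\nabla\bar f(G)\|\le\|\nabla f\|_s$. Let $A$ be the Hermite expansion of $\bar f$ truncated at degree $k$. Then
\[
\|\bar f(G)-A(G)\|\le\frac{\|\nabla f\|_s}{\sqrt{k+1}}\le2\delta,\qquad\|\nabla A(G)\|\le\|\nabla f\|_s .
\]
Let $P$ be the polynomial with $\bar P=A$. Applying \eqref{eq:poly} to $P(sx+g)-A(g)$ gives $\|P(Y_s)-A(G)\|\le2\delta$. Hence $\|f-P\|_s\le5\delta$.

Now let $P$ be the orthogonal projection of $\xi$ onto polynomial fields of degree at most $k$. Then $\|P\|_s\le\|\xi\|_s$, and the previous step applied to each coordinate gives $\|\xi-P\|_s\le5\sqrt\kappa\,s\|\nabla\xi\|_s$. Since $M_s\preceq I$, we have $\|M_s^{1/2}\xi\|_s\le\|M_s^{1/2}P\|_s+\|\xi-P\|_s$.
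\end{proof}

\subsection{Expansion at the critical rate does not persist}

The point of the next proposition is that the bound does not depend on the regularity of $\xi$ or on the number of its variables.

\begin{prop}\label{prop:key}
Let $0<s\le1$. Let $\xi:\RR^k\to\RR^k$ be Borel with $|\xi|\le1$, regarded as a field on $\RR^n$ for each $n\ge k$. Then
\[
\limsup_{\sigma\downarrow0}\ \sup_{n\ge k}\ \|J^n_{s,\sigma}\,\xi\|_s\le7\kappa s .
\]
\end{prop}

\begin{proof}
\emph{Step 1: freezing the direction.} Let $O=P_kY_s+\delta G'$, where $G'$ is an independent standard Gaussian in $\RR^k$. As $\delta\to0$, the vector $\EE[\xi(P_kY_s)\mid O]$ tends to $\xi(P_kY_s)$ in $L^2$, at a rate that does not involve $n$. Given $O=o$, the density of $Y_s$ is
\[
p'(y)\propto e^{-|P_ky-o|^2/(2\delta^2)}\,p_s(y).
\]
It is log-concave, and $p'\le bp_s$ with $b=b(o,\delta)$ independent of $n$. Recall that $J$ is a contraction. By dominated convergence in $o$, it is enough to prove that for every vector $|a|\le1$ and every $R\ge1$,
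\begin{equation}\label{eq:tilt}
p'(|J_Ra|^2)\le49\kappa^2s^2+c_b/\sqrt R .
\end{equation}
Here $c_b$ denotes constants that depend only on $b$.

\emph{Step 2: the flow of the conditioned law.} Let $p'_r$ be the law of $e^{-r}V'+\sqrt{1-e^{-2r}}\,G$, where $V'\sim p'$. The same operation takes $p_s$ to $p_\sigma$, where $\sigma=se^{-r}$. Let $u'_r=S_r(y)$ solve
\[
\partial_ru'_r=-u'_r-\nabla\log p'_r(u'_r),\qquad u'_0=y.
\]
Convolution with a Gaussian preserves log-concavity and preserves an upper bound on the Hessian of the potential. Thus $0\preceq-\nabla^2\log p'_r\preceq(1+\delta^{-2})e^{2r}I$. So $S_r$ is a diffeomorphism that sends $p'$ to $p'_r$. The lower bound shows that
\begin{equation}\label{eq:Sinv}
\Lip(S_r^{-1})\le e^r,\quad\text{whatever the values of }o,\ \delta\text{ and }k.
\end{equation}

Put $g'_r=\nabla\log(p'_r/p_\sigma)$ and $\mathcal D_r=\KL(p'_r\|p_\sigma)$. By \eqref{eq:KL} and the bound $\mathcal D_r\le\log b$, we have $\mathcal D_r\le c_be^{-2r}$. The entropy dissipation identity for two solutions of the Ornstein--Uhlenbeck equation reads $-\partial_r\mathcal D_r=p'_r(|g'_r|^2)$. Therefore $A(y)=\int_0^\infty|g'_r(u'_r)|\,dr$ satisfies
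\[
p'(A)\le\sum_{j\ge0}\sqrt{\mathcal D_j}\le c_b .
\]

\emph{Step 3: the two flows see the same expanding directions.} Let $u_r=T_{s,\sigma}y$, $\Delta_r=u'_r-u_r$ and $\bar M_r=\int_0^1M_\sigma(u_r+\theta\Delta_r)\,d\theta$. Then
\[
\partial_r\Delta_r=-\bar M_r\Delta_r-g'_r(u'_r),\qquad\Delta_0=0 .
\]
Take the inner product with $\Delta_r$. Since $\bar M_r\succeq0$, we first get $|\Delta_r|\le\int_0^r|g'|$, and then $\int_0^\infty\ip{\bar M_r\Delta_r,\Delta_r}\,dr\le A^2/2$. By \eqref{eq:dM},
\begin{equation}\label{eq:same}
\frac1R\int_0^R\|M_\sigma(u'_r)-M_\sigma(u_r)\|_\op\,dr\le\frac{2\sqrt\kappa}R\int_0^R\ip{\bar M_r\Delta_r,\Delta_r}^{1/2}dr\le A\sqrt{2\kappa/R}.
\end{equation}

\emph{Step 4: conclusion.} Let $z_r=J_ra$, a function of $y$. By \eqref{eq:var}, $|z_r|$ is nonincreasing and $\int_0^\infty\ip{N_\sigma(u_r)z_r,z_r}\,dr\le1/2$. Since $M+N=I$, inequality \eqref{eq:same} gives
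\begin{equation}\label{eq:avg}
|z_R|^2\le\frac1R\int_0^R|z_r|^2dr\le\frac1{2R}+A\sqrt{2\kappa/R}+\frac1R\int_0^R\ip{M_\sigma(u'_r)z_r,z_r}\,dr .
\end{equation}
Put $\xi_r=z_r\circ S_r^{-1}$. Then $|\xi_r|\le1$, and $|\nabla\xi_r|\le\sqrt\kappa\,e^r$ by Lemma~\ref{lem:jac} and \eqref{eq:Sinv}. Lemma~\ref{lem:hardy} gives
\[
\|M_\sigma^{1/2}\xi_r\|_\sigma\le\sqrt\kappa\,\sigma\,(2+5\sqrt\kappa\,e^r)\le7\kappa s.
\]
By Pinsker's inequality,
\[
p'\big(\ip{M_\sigma(u'_r)z_r,z_r}\big)=p'_r\big(\ip{M_\sigma\xi_r,\xi_r}\big)\le49\kappa^2s^2+c_be^{-r}.
\]
Integrating \eqref{eq:avg} against $p'$ proves \eqref{eq:tilt}.
\end{proof}

\subsection{From the prior to the data}

Put $h_s=\hat p_s/p_s\in(0,K]$ and $g_s=\nabla\log h_s$. Then $s\hat m_s=sm_s+g_s$ and $\hat M_s=M_s+\nabla g_s$. We measure the difference between the two models by
\[
\Xi_s=|g_s|+\|\nabla g_s\|_\op+(\log h_s)^2 .
\]
For log-concave data, $\Xi_s=0$ and the cutoffs below are not needed.

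\begin{lem}\label{lem:xi}
For all $s>0$, we have $\|h_s-1\|_s+\|\nabla h_s\|_s\le cs$ and $\hat p_s(\Xi_s)\le c\sqrt s$. Moreover, $|\nabla\Xi_s|\le c(1+\Xi_s)$ almost everywhere.
\end{lem}

\begin{proof}
On $[0,K]$ we have $(x-1)^2\le2K(x\log x-x+1)$. So \eqref{eq:KL} gives $\|h_s-1\|_s\le cs$.

With $V\sim p_{2s}$ we have $h_s(u)=\EE[h_{2s}(V)\mid\frac12V+\frac{\sqrt3}2G=u]$. The conditional density of $V$ is proportional to $p_{2s}(y)\exp(\frac23\ip{u,y}-\frac16|y|^2)$, so its centered marginals have bounded fourth moments. The derivatives $\partial_ah_s$ and $\partial_a^2h_s$ are constant multiples of the conditional covariances of $h_{2s}(V)$ with the first and second powers of the centered marginal in direction $a$. By the Cauchy--Schwarz inequality,
\[
p_s(|\nabla h_s|^2+\|\nabla^2h_s\|_\op^2)\le c\,\|h_{2s}-1\|_{2s}^2\le cs^2 .
\]

Let $\ell=\log(K/h_s)\ge0$. The two posteriors satisfy $\hat\pi_{s,u}\le e^{\ell(u)}\pi_{s,u}$. Hence a unit marginal of $\hat\pi_{s,u}$, centered at the mean of $\pi_{s,u}$, has tails at most $2e^{\ell-x^2/2}$. The tensor $\nabla^j\log h_s$ is the difference of the $j$th cumulants of the two posteriors. Therefore
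\[
\|\nabla^j\log h_s\|_\op\le c(1+\ell)^{j/2},\qquad j=1,2,3 .
\]
This gives $|\nabla\Xi_s|\le c(1+\ell)^{3/2}\le c(1+\Xi_s)$. The function $h_s(1+\ell)^2$ is bounded by $c$, so we also get $\hat p_s(\Xi_s+|g_s|^3)\le c$. This settles the bound on $\hat p_s(\Xi_s)$ for $s\ge1$.

For $s\le1$, we have $\hat p_s(|g_s|)=p_s(|\nabla h_s|)\le cs$, and interpolation gives $\hat p_s(|g_s|^2)\le c\sqrt s$. Finally, $\nabla g_s=\nabla^2h_s/h_s-g_sg_s^\top$ and $h_s(\log h_s)^2\le(h_s-1)^2$.
\end{proof}

Fix $s>0$ and $\varphi:\RR^n\to[-1,1]$ with $s\Lip(\varphi)\le L$. For $0<\sigma\le s$ and $B\ge1$, define
\begin{equation}\label{eq:w}
w_\sigma=\varphi\circ\hat T_{\sigma,s},\qquad\Lambda_\sigma(u)=\int_\sigma^s\Xi_\tau(\hat T_{\sigma,\tau}u)\,\frac{d\tau}\tau,\qquad w^B_\sigma=(1-\Lambda_\sigma/B)_+\,w_\sigma .
\end{equation}
Write $\hat D=\partial_\sigma+\hat m_\sigma\cdot\nabla$ for the derivative along the flow of the data.

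\begin{lem}\label{lem:cutoff}
The following bounds hold.
\begin{enumerate}
\item $\hat p_\sigma(\Lambda_\sigma)\le c\sqrt s$ and $\hat p_\sigma(|w^B_\sigma-w_\sigma|)+\int_\sigma^s\hat p_\tau(|\hat Dw^B_\tau|)\,d\tau\le c\sqrt s/B$.
\item $\sigma\Lip(w^B_\sigma)\le e^B(L+cs)$.
\item For $B=1$ and almost every $u$, with $y=\hat T_{\sigma,s}u$,
\[
\sigma|\nabla w^B_\sigma(u)|\le|J_{s,\sigma}(y)\,s\nabla\varphi(y)|+cL\min(\Lambda_\sigma(u),1)+cs .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:xi}, because $|w^B_\sigma-w_\sigma|\le\Lambda_\sigma/B$ and $|\hat Dw^B_\tau|\le\Xi_\tau/(B\tau)$.

Since $\|\hat M_\tau\|_\op\le1+\Xi_\tau$, we have $\|\nabla\hat T_{\sigma,\tau}\|_\op\le(\tau/\sigma)e^{\Lambda_\sigma}$ for $\sigma\le\tau\le s$. Using Lemma~\ref{lem:xi} again,
\begin{equation}\label{eq:gradL}
\sigma|\nabla w_\sigma|\le Le^{\Lambda_\sigma},\qquad\sigma|\nabla\Lambda_\sigma|\le ce^{\Lambda_\sigma}\int_\sigma^s(1+\Xi_\tau)\,d\tau\le cs\,e^{\Lambda_\sigma}(1+\Lambda_\sigma).
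\end{equation}
The gradient of $w^B_\sigma$ vanishes almost everywhere on $\{\Lambda_\sigma\ge B\}$, so part 2 follows.

For part 3, write $\tau=se^{-r}$, $\hat u_r=\hat T_{s,\tau}y$ and $\hat z_r=\tau\nabla w_\tau(\hat u_r)$. Then
\[
\partial_r\hat u_r=-\tau m_\tau-g_\tau,\qquad\partial_r\hat z_r=-N_\tau\hat z_r+(\nabla g_\tau)\hat z_r .
\]
Without the terms involving $g$, the vector $J_{\tau,\sigma}(\hat u_r)\hat z_r$ would be constant in $r$, by the chain rule for $T$. Consequently
\[
\partial_r\big[J_{\tau,\sigma}(\hat u_r)\hat z_r\big]=-(\partial_{g_\tau}J_{\tau,\sigma})\hat z_r+J_{\tau,\sigma}(\nabla g_\tau)\hat z_r .
\]
By Lemma~\ref{lem:jac} and \eqref{eq:gradL}, the right side has norm at most $\sqrt\kappa\,\Xi_\tau Le^{\Lambda_\sigma(u)}$. Integrating from $\tau=s$ to $\tau=\sigma$ gives
\[
|\sigma\nabla w_\sigma(u)-J_{s,\sigma}(y)\,s\nabla\varphi(y)|\le\sqrt\kappa\,L\Lambda_\sigma e^{\Lambda_\sigma}.
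\]
Combine this with \eqref{eq:gradL} on the set $\{\Lambda_\sigma<1\}$.
\end{proof}

\subsection{Passing to the initial time}

The next lemma shows that an observable whose gradient at time $s$ is much smaller than $1/s$ can be followed back to time $0$.

\begin{lem}\label{lem:initial}
Let $0<s\le1$ and let $F:\RR^n\to\RR$ be bounded and Lipschitz. For $0<\sigma\le s^2$,
\[
\hat\EE\,\big|F(\hat T_{\sigma,s}Y_\sigma)-F(\hat T_{0,s}G)\big|\le cs\,\|\nabla F\|_s .
\]
\end{lem}

\begin{proof}
Put $\epsilon=s\|\nabla F\|_s$. For $0<\sigma\le s$, identify $L^2(p_s)$ with $L^2(p_\sigma)$ through the unitary map $f\mapsto f^\sigma=f\circ T_{\sigma,s}$. Consider the Dirichlet forms $\cE_\sigma(f,\psi)=p_\sigma(\ip{\nabla f^\sigma,\nabla\psi^\sigma})$ and their nonnegative generators $\cL_\sigma$. By \eqref{eq:var}, these forms have the common domain $H^1(p_s)$, are locally Lipschitz in $\sigma$ as bounded forms on it, and satisfy
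\[
\dot\cE_\sigma(f,\psi)=-\frac2\sigma\,p_\sigma(\ip{M_\sigma\nabla f^\sigma,\nabla\psi^\sigma}).
\]
For $f$ in the domain of $\cL_\sigma$, formula \eqref{eq:bochner} gives $\|\nabla^2f^\sigma\|_\sigma\le\|\cL_\sigma f\|_s$. Since $p_\sigma$ has covariance at most $2I$, Theorem~\ref{thm:kls} gives $\|\nabla f^\sigma\|_\sigma\le\sqrt{2\kappa}\,\|\cL_\sigma f\|_s$. By Lemma~\ref{lem:hardy},
\begin{equation}\label{eq:form}
\|M_\sigma^{1/2}\nabla f^\sigma\|_\sigma\le c\sigma\|\cL_\sigma f\|_s,\qquad|\dot\cE_\sigma(f,\psi)|\le c\sigma\|\cL_\sigma f\|_s\|\cL_\sigma\psi\|_s .
\end{equation}

Let $R_\sigma=(1+s^2\cL_\sigma)^{-1}$ and $f_\sigma=R_\sigma F$. By the resolvent identity, $\sigma\mapsto f_\sigma$ is locally Lipschitz in $H^1(p_s)$, and for almost every $\sigma$,
\begin{equation}\label{eq:res}
p_s(\dot f_\sigma\psi)=-s^2\dot\cE_\sigma(f_\sigma,R_\sigma\psi),\qquad\psi\in L^2(p_s).
\end{equation}
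Consider
\[
\phi(\sigma)=p_s(F(F-f_\sigma))=\min_f\big\{\|F-f\|_s^2+s^2\cE_\sigma(f,f)\big\}.
\]
The minimum is attained at $f_\sigma$, and $\phi(s)\le\epsilon^2$. Since $s^2\cL_\sigma f_\sigma=F-f_\sigma$, equations \eqref{eq:form} and \eqref{eq:res} give $|\dot\phi|\le c\sigma s^{-2}\phi$. By Gronwall's inequality, $\phi\le c\epsilon^2$ on all of $(0,s]$. We also have $\|s^2\cL_\sigma R_\sigma\psi\|_s\le\|\psi\|_s$, so \eqref{eq:res} gives $\|\dot f_\sigma\|_s\le c\epsilon/s$. Thus $F_\sigma=f_\sigma\circ T_{\sigma,s}$ satisfies $\|F_s-F\|_s\le\epsilon$ and
\begin{equation}\label{eq:Fs}
\|(\partial_\sigma+m_\sigma\cdot\nabla)F_\sigma\|_\sigma+\|\nabla F_\sigma\|_\sigma\le\frac{c\epsilon}s,\qquad\frac1\sigma\|M_\sigma^{1/2}\nabla F_\sigma\|_\sigma\le\frac{c\epsilon}{s^2}.
\end{equation}

The function $F_\sigma(u)$ is locally $H^1$ in $(\sigma,u)$, so we may differentiate it along smooth flows. Along the flow of the data,
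\[
\hat DF_\sigma=(\partial_\sigma+m_\sigma\cdot\nabla)F_\sigma+\frac{\ip{\nabla h_\sigma,\nabla F_\sigma}}{\sigma h_\sigma}.
\]
By \eqref{eq:Fs} and Lemma~\ref{lem:xi}, $\hat p_\sigma(|\hat DF_\sigma|)\le c\epsilon/s$. Integrating in time,
\[
\hat p_\sigma(|F\circ\hat T_{\sigma,s}-F_\sigma|)\le c\epsilon,\qquad0<\sigma\le s .
\]
Along the straight lines $Y_\sigma$,
\[
\frac d{d\sigma}F_\sigma(Y_\sigma)=(\partial_\sigma+m_\sigma\cdot\nabla)F_\sigma+\ip{\nabla F_\sigma,X-m_\sigma}.
\]
By \eqref{eq:Fs}, this has norm at most $c\epsilon/s^2$ in $L^2(\PP)$, and hence also in $L^1(\hat\PP)$. Combining the two estimates, for $\sigma,\sigma'\in(0,s^2]$ we get
\[
\hat\EE\,|F(\hat T_{\sigma,s}Y_\sigma)-F(\hat T_{\sigma',s}Y_{\sigma'})|\le c\epsilon .
\]
Now let $\sigma'\to0$ with $n$ fixed.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

We return to $\cH$, and regard functions on $\RR^n$ as functions of the first $n$ coordinates. Fix $s_0>0$ and a Lipschitz function $\varphi$ of finitely many coordinates with $|\varphi|\le1$. For large $n$ and $0\le\sigma\le s_0$, put $w^n_\sigma=\varphi\circ\hat T^n_{\sigma,s_0}$. For $\sigma>0$, let $w^{n,B}_\sigma$ be its cutoff from \eqref{eq:w}. We call a solution $U$ of \eqref{eq:U} on $[0,s_0]$ admissible if $\Law(U_\sigma)$ is at most a constant $K'$ times the $\hat\PP$-law of $Y_\sigma$, for all $\sigma$.

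\begin{lem}\label{lem:positive}
For each $0<\sigma\le s_0$, the sequence $w^n_\sigma(Y_\sigma)$ converges in $L^2(\hat\PP)$ to a limit $w^\infty_\sigma(Y_\sigma)$. Every admissible solution satisfies $\varphi(U_{s_0})=w^\infty_\sigma(U_\sigma)$ almost surely.
\end{lem}

\begin{proof}
Fix $B$ and put $f^n_\tau=w^{n,B}_\tau(Y_\tau)$ for $\tau\in[\sigma,s_0]$. Then
\[
\dot f^n_\tau=(\hat D^nw^{n,B}_\tau)(Y_\tau)+d^n_\tau,\qquad d^n_\tau=\ip{\nabla w^{n,B}_\tau(Y_\tau),\,P_nX-\hat m^n_\tau(Y_\tau)}.
\]
By Lemma~\ref{lem:cutoff}, the first term has norm $O(1/B)$ in $L^1(d\tau\otimes\hat\PP)$, uniformly in $n$. The second term satisfies $\hat\EE[d^n_\tau\mid P_nY_\tau]=0$ and
\[
\hat\EE(d^n_\tau)^2\le\tau^{-2}\Lip(w^{n,B}_\tau)^2\,\hat p^n_\tau(1+\Xi^n_\tau).
\]
This is bounded uniformly in $n$ and $\tau\in[\sigma,s_0]$. So for every square-integrable $\theta_\tau(Y_\tau)$, martingale convergence gives
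\begin{equation}\label{eq:weak}
\int_\sigma^{s_0}\hat\EE[d^n_\tau\theta_\tau]\,d\tau=\int_\sigma^{s_0}\hat\EE\big[d^n_\tau(\theta_\tau-\hat\EE[\theta_\tau\mid P_nY_\tau])\big]d\tau\longrightarrow0 .
\end{equation}

For $j\ge n$ we have $\hat\EE[f^n_\tau d^j_\tau]=0$. Also $w^n_\sigma(Y_\sigma)$ has the same law as $f^n_{s_0}=\varphi(Y_{s_0})$. The product rule for $f^nf^j$ therefore gives
\[
\tfrac12\,\hat\EE\,|w^n_\sigma(Y_\sigma)-w^j_\sigma(Y_\sigma)|^2=\int_\sigma^{s_0}\hat\EE[d^n_\tau f^j_\tau]\,d\tau+O(1/B).
\]
Along a subsequence, $f^j$ converges weakly in $L^2(d\tau\otimes\hat\PP)$ to a function of $(\tau,Y_\tau)$. Let $j\to\infty$ along this subsequence, and then let $n\to\infty$ through all integers. By \eqref{eq:weak}, the integral tends to zero. By the triangle inequality,
\[
\limsup_{n,n'\to\infty}\hat\EE|w^n_\sigma(Y_\sigma)-w^{n'}_\sigma(Y_\sigma)|^2=O(1/B).
\]
Since $B$ is arbitrary, the sequence is Cauchy.

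Now let $U$ be admissible and let $\Theta$ be a bounded random variable on the same space. Let $\theta_\tau$ be a jointly measurable density of the signed measure $\EE[\Theta;\,U_\tau\in\cdot\,]$ relative to the $\hat\PP$-law of $Y_\tau$. It is bounded. The law of $P_nU_\tau$ is absolutely continuous, so the chain rule applies to the locally Lipschitz function $w^{n,B}$ along $U$. Since $\hat m_\tau(Y_\tau)=\hat\EE[X\mid Y_\tau]$,
\[
\EE\big[\Theta\,(\varphi(U_{s_0})-w^{n,B}_\sigma(U_\sigma))\big]=\int_\sigma^{s_0}\hat\EE[\theta_\tau(Y_\tau)\dot f^n_\tau]\,d\tau .
\]
Let $n\to\infty$ using \eqref{eq:weak}, and then let $B\to\infty$. We get $\EE[\Theta\,(\varphi(U_{s_0})-w^\infty_\sigma(U_\sigma))]=0$ for every $\Theta$.
\end{proof}

\begin{lem}\label{lem:zero}
The sequence $w^n_0(G)$ converges in $L^1$ to a limit $w^\infty_0(G)$. Every admissible solution satisfies $\varphi(U_{s_0})=w^\infty_0(U_0)$ almost surely.
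\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:equi}
\lim_{\sigma\downarrow0}\ \limsup_{n\to\infty}\ \hat\EE\,|w^n_\sigma(Y_\sigma)-w^n_0(G)|=0 .
\end{equation}
Let $\epsilon>0$. By Lemma~\ref{lem:cutoff}, there are $B$ and $L\ge1$ such that $\hat p^n_\sigma(|w^{n,B}_\sigma-w^n_\sigma|)\le\epsilon$ and $\sigma\Lip(w^{n,B}_\sigma)\le L$ for all $n$ and all $0<\sigma\le s_0$. Choose $0<s_1\le\min(1,s_0)$ with $Ls_1^{1/4}\le\epsilon$. By Lemma~\ref{lem:positive}, there is a $k$ such that $\psi=w^{k,B}_{s_1}$ satisfies
\[
\hat p^n_{s_1}(|w^n_{s_1}-\psi|)\le2\epsilon\quad\text{for all }n\ge k .
\]
The field $\xi=s_1\nabla\psi/L$ maps $\RR^k$ to its unit ball and does not depend on $n$.

For $s_2<s_1$, let $F^n$ be the cutoff \eqref{eq:w} at time $s_2$ in dimension $n$, formed with final time $s_1$, final value $\psi$ and cutoff level $1$. Part 1 of Lemma~\ref{lem:cutoff} gives
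\begin{equation}\label{eq:Fclose}
\hat p^n_{s_2}(|F^n-w^n_{s_2}|)\le2\epsilon+c\sqrt{s_1}\le c\epsilon .
\end{equation}
Part 2 gives $s_2|\nabla F^n|\le cL$. So by Lemma~\ref{lem:xi}, the integrals of $s_2^2|\nabla F^n|^2$ against $p^n_{s_2}$ and $\hat p^n_{s_2}$ differ by at most $cL^2s_2$. Using parts 1 and 3 and $\hat p^n_{s_1}\le Kp^n_{s_1}$,
\[
s_2^2\|\nabla F^n\|_{s_2}^2\le cL^2\big(\|J^n_{s_1,s_2}\xi\|_{s_1}^2+\sqrt{s_1}+s_1^2+s_2\big).
\]
By Proposition~\ref{prop:key}, we can choose $s_2$ so that the right side is at most $cL^2\sqrt{s_1}\le c\epsilon^2$ for all $n\ge k$. Both $\hat T^n_{\sigma,s_2}Y_\sigma$ and $\hat T^n_{0,s_2}G$ have law $\hat p^n_{s_2}$. Hence Lemma~\ref{lem:initial} and \eqref{eq:Fclose} give
\[
\hat\EE|w^n_\sigma(Y_\sigma)-w^n_0(G)|\le c\epsilon\qquad\text{for all }n\ge k\text{ and }\sigma\le s_2^2 .
\]
This proves \eqref{eq:equi}.

By \eqref{eq:equi} and Lemma~\ref{lem:positive}, the sequence $w^n_0(G)$ is Cauchy in $L^1$, and $w^\infty_\sigma(Y_\sigma)\to w^\infty_0(G)$ in $L^1(\hat\PP)$ as $\sigma\downarrow0$. Let $U$ be admissible and let $f$ be bounded and continuous on $\cH$. By Lemma~\ref{lem:positive},
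\[
\EE|\varphi(U_{s_0})-w^\infty_0(U_0)|\le K'\,\hat\EE|w^\infty_\sigma(Y_\sigma)-f(Y_\sigma)|+\EE|f(U_\sigma)-f(U_0)|+K'\,\hat\EE|f(G)-w^\infty_0(G)| .
\]
As $\sigma\downarrow0$, the right side tends to $2K'\,\hat\EE|f(G)-w^\infty_0(G)|$. This can be made arbitrarily small by the choice of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All expectations now refer to the data law.

\emph{Convergence at each time.} Apply Lemma~\ref{lem:zero} with $\varphi(u)=\frac2\pi\arctan u_i$. It shows that, for $t<1$, each coordinate of $Z^n_t$ converges in probability. Since $Z^n_t$ has the law of $P_nX_t$, the variables $\|Z^n_t\|^2$ are uniformly integrable, and $\EE\|(I-P_k)Z^n_t\|^2\to0$ as $k\to\infty$, uniformly in $n$. Thus $Z^n_t$ converges in mean square to some $Z_t\sim\mu_t$.

\emph{Convergence of the velocities.} Let $v^n$ be the velocity of $Z^n$, so that $v^n(t,P_nX_t)=\EE[P_n\dot X_t\mid P_nX_t]$. This tends to $v(t,X_t)$ in mean square by martingale convergence. For $n\ge k$ write
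\[
\dot Z^n_t-v(t,Z_t)=\big[v^n(t,Z^n_t)-v^k(t,P_kZ^n_t)\big]+\big[v^k(t,P_kZ^n_t)-v^k(t,P_kZ_t)\big]+\big[v^k(t,P_kZ_t)-v(t,Z_t)\big].
\]
The first and last brackets have the same laws as the corresponding functions of $X_t$. They are therefore small in mean square for large $k$, uniformly in $n$. For fixed $k$, the middle bracket tends to zero in mean square, because $v^k(t,\cdot)$ is continuous and the law of $P_kZ^n_t$ does not depend on $n$. The mean square of the left side is at most $4\sup_t\EE\|\dot X_t\|^2$. Dominated convergence gives
\[
\int_0^1\EE\|\dot Z^n_t-v(t,Z_t)\|^2dt\longrightarrow0 .
\]

\emph{Existence.} The paths $Z^n$ have finite energy, so they extend continuously to $t=1$. By the last display they converge in mean square in $H^1([0,1];\cH)$, and hence uniformly in $t$. Each is a Borel function of $X_0$, so the limit is of the form $\Phi(X_0)$ with $\Phi$ Borel. It starts at $X_0$ and solves \eqref{eq:ode}. Its marginals are $\mu_t$ for $t<1$, and also for $t=1$ by continuity.

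\emph{Uniqueness.} By Lemma~\ref{lem:zero}, for each $t<1$ and each $i$ there is a Borel function that gives the $i$th coordinate of $Z_t$ in terms of $Z_0$, and it is the same function for all admissible solutions. The process $\Phi(X_0)$ is one such solution, and every admissible $Z$ has $\Law(Z_0)\ll\mu_0$. Hence $Z$ and $\Phi(Z_0)$ agree almost surely at all rational times in $[0,1)$, and so at all times.
\end{proof}

\subsection{Proofs of sharpness and equivariance}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Statement 1 implies statement 2 by Theorem~\ref{thm:main}. Suppose that statement 1 fails. By Douglas's lemma \cite{douglas}, statement 1 is equivalent to $C^{1/2}(\cH)\subset Q^{1/2}(\cH)$. So there is $b=C^{1/2}b'$ with $\|b'\|\le1$ and $b\notin Q^{1/2}(\cH)$. Let $X_1=\theta b$ with $\theta\sim\cN(0,1)$. Its covariance is $b\otimes b\preceq C$.

Since $b\notin Q^{1/2}(\cH)$, there are $f_j\in\cH$ with $\ip{f_j,b}=1$ and $\ip{Qf_j,f_j}\le4^{-j}$. Let $l(x)=\lim_j\ip{f_j,x}$, on the Borel subspace where the limit exists. Then $l(b)=1$, and $l(X_0)=0$ almost surely. Hence $\theta=l(X_t)/t$ and
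\[
v(t,x)=\frac{l(x)b/t-x}{1-t}\qquad\text{for }\mu_t\text{-almost every }x,\quad0<t<1.
\]
Let $Z$ be a solution with marginals $\mu_t$. The derivative of $Z_t/(1-t)$ is a multiple of $b$, so $Z_t=(1-t)Z_0+a_tb$ for a real process $a_t$. Then $l(Z_t)=a_t$, and the equation becomes $\dot a_t=a_t/t$. Thus $Z_t=(1-t)Z_0+ta_1b$, and
\[
(Z_0,Z_1)=\big(2Z_{1/2}-2l(Z_{1/2})b,\ 2l(Z_{1/2})b\big).
\]
The same formula expresses $(X_0,X_1)$ in terms of $X_{1/2}$. So $Z_0$ and $Z_1$ are independent, and statement 2 fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Write $X_1=\theta X_0'$, where $\theta$ is uniform on $\{1,2\}$ and $X_0'$ is an independent copy of $X_0$. Put $\rho_t(\theta)=((1-t)^2+t^2\theta^2)^{1/2}$ and $l(x)=\lim_n(n^{-1}\sum_{i\le n}\ip{x,e_i}^2/q_i)^{1/2}$. Then $l(X_t)=\rho_t(\theta)$ almost surely, which determines $\theta$ for $t>0$. Gaussian conditioning gives $v(t,X_t)=(\dot\rho_t(\theta)/\rho_t(\theta))X_t$.

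A solution with marginals $\mu_t$ therefore has the form $Z_t=a_tZ_0$, with $a_t$ positive and continuous. Since $l(Z_0)=1$, we have $(Z_0,a_1)=(Z_1/l(Z_1),l(Z_1))$. This pair has the law of $(X_0',\theta)$. So $a_1$ is nonconstant and independent of $Z_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fiid}]
Choose $q_i>0$ with $\sum_iq_i(1+\EE\eta_i^2)<\infty$, and let $\cH=\{x\in\RR^S:\sum_iq_ix_i^2<\infty\}$. Let $X_0$ have i.i.d.\ standard Gaussian coordinates and let $X_1=\eta$. Assumption~\ref{ass} holds with $K=1$. Let $Z=\Phi(X_0)$ and $\gamma\in\Gamma$.

The law of $(X_0,X_1)$ is invariant under $\gamma$. So $\gamma Z_t\sim\mu_t$, and $v(t,\gamma x)=\gamma v(t,x)$ for $\mu_t$-almost every $x$. Hence $\gamma Z$ satisfies \eqref{eq:ode} in each coordinate. Since $\EE\int_0^1\|v(t,\gamma Z_t)\|\,dt<\infty$, it satisfies \eqref{eq:ode} in $\cH$ and is admissible. By uniqueness, $\gamma\Phi(X_0)=\Phi(\gamma X_0)$ almost surely. Evaluating at $t=1$ gives the required map.
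\end{proof}

\end{document}
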